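# Recovery guarantees for sparse polynomials from one analytic trajectory with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a nonlinear function from a time series usually rest on mixing or concentration. We show that exact recovery from an analytic system needs neither. Consider a real-analytic self-map of a connected manifold that has full rank somewhere, such as the time step of a flow. Assume the necessary condition that at least one observed trajectory lies on no algebraic hypersurface. We prove that there is a constant $w$, depending only on the system, such that along almost every trajectory every nonzero polynomial with $s$ terms, of any degree, vanishes fewer than $2ws$ times. Hence any $2k+4ws$ samples determine an $s$-term polynomial when $k$ of them are arbitrarily corrupted and the rest are exact. No choice of inputs can do with fewer than $2k+2s$. Under the corresponding non-degeneracy condition, the result also holds for compactly supported, totally ergodic invariant measures. The value $2k+2s$ is attained for non-degenerate polynomial differential equations with an equilibrium, algebraic coefficients and an algebraic time step. The sparse estimator is combinatorial. For dense polynomials of degree $p$ in $d$ variables, a polynomial-time algorithm in exact arithmetic corrects any fixed outlier fraction below $1/2$ from $O_d(p^d)$ consecutive samples, with a constant independent of the system.

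## 1. Introduction

Many laws in science must be inferred from one record of an evolving system. A common approach expands the unknown function in monomials and looks for an expansion with few terms [9]. The samples in such a record are strongly dependent, since each state may determine the next, and some of them may be grossly wrong. We ask how many samples determine the function despite these two difficulties.

For independent inputs much is known. Randomly restarted trajectories allow sparse recovery from fewer samples than there are monomials [20]. Robust polynomial regression has efficient algorithms for uniform or Chebyshev inputs with randomly located outliers [3, 16]. Sparse interpolation with errors has also been studied when the inputs are chosen in geometric progression [15].

For a single trajectory, Tran and Ward [23] proved exact recovery of Lorenz-like systems from corrupted data, using statistical properties of the attractor. Ho, Schaeffer, Tran and Ward [13] extended this to bounded, identically distributed data satisfying a concentration inequality. Their $\ell_1$ guarantee needs more samples than monomials, and the tolerated fraction of outliers depends on the distribution and the degree. They ask whether the assumptions on the data can be weakened, and whether sparsity can reduce the sample size. More recently, Shumaylov et al. [21] characterized when an entire trajectory determines an analytic vector field, and Boullé et al. [8] proved a zero–one law for identifying analytic systems from one experiment. To our knowledge, neither result bounds the number of corrupted snapshots that can be tolerated.

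In this work we answer both questions of [13] at the level of identifiability, for data generated by analytic systems. We replace concentration by *algebraic stationarity*, which says that the polynomial relations among the snapshots do not change with time. Almost every trajectory of an analytic map of generically full rank has this property, whether the dynamics is chaotic, quasi-periodic, transient or unbounded. For algebraically stationary data that lie on no algebraic hypersurface, we prove the following.

- A nonzero $s$-term polynomial vanishes at most $w(2s-2)$ times along the whole sequence (Theorem 3.2). The constant $w$ does not depend on $s$, the degree or the coefficients. Thus $2k+4ws$ samples, taken at arbitrary times, correct $k$ arbitrary outliers (Theorem 3.7).
- For consecutive samples there is a second bound that does not involve the system at all (Theorem 3.6). It gives polynomial-time recovery of dense polynomials when the uncorrupted samples are exact (Theorem 5.1).
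- The optimal size $2k+2s$ suffices for a class of systems with an equilibrium (Theorem 4.3). In general the constant must depend on the system (Proposition 4.4).

The proof of Theorem 3.2 is arithmetic. Skolem's $p$-adic method was brought to nonlinear maps by Bell [6] and Bell, Ghioca and Tucker [7]; see also [18]. Amerik [1] used a theorem of Hrushovski to apply it to general points of rational maps; see also [25]. For such algebraic maps, the method shows that the return times to each fixed subvariety form finitely many arithmetic progressions and a finite set. We go further in two ways. The dynamics may be transcendental, partially observed or driven by noise, and the number of returns is bounded linearly in the number of terms. Linear bounds are classical for $p$-adic exponential polynomials [19], which correspond to linear dynamics. Our counting argument is a discrete analogue of the operator factorization used by Dwork and Robba [11].

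Section 2 describes the problem, and Section 3 proves the zero bounds and the recovery guarantee. Section 4 applies them to several types of data. Section 5 gives the algorithm, and Section 6 discusses limitations.

## 2. Problem Statement

Let $(x_t)_{t\ge0}$ be a sequence in $\mathbb R^d$, and let $f=\sum_\alpha c_\alpha x^\alpha$ be an unknown real polynomial with at most $s$ nonzero terms. At distinct times $t_1,\dots,t_m$ we observe
$$u_i=x_{t_i}+\theta_i,\qquad y_i=f(x_{t_i})+\varepsilon_i .$$
Sample $i$ is *clean* if $\theta_i=0$ and $|\varepsilon_i|\le\eta$, and is an *outlier* otherwise. There are at most $k$ outliers. Their positions and values, the times $t_i$ and the polynomial $f$ may all depend on the sequence. When $\eta=0$, the natural estimator is
$$\min_g\ \#\{i: g(u_i)\ne y_i\}\quad\text{subject to $g$ having at most $s$ terms.}\tag{2.1}$$

**Definition 2.1.** A *relation* of $(x_t)$ is a polynomial $R$ with rational coefficients such that $R(x_0,\dots,x_n)=0$. The sequence is

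- *algebraically stationary* if, for every $n$ and every polynomial $R$ with rational coefficients,
$$R(x_0,\dots,x_n)=0\iff R(x_1,\dots,x_{n+1})=0;$$
- *non-degenerate* if no nonzero real polynomial on $\mathbb R^d$ vanishes at every $x_t$.

Only the test polynomials $R$ are required to be rational. The system and $f$ may have arbitrary real coefficients.

Non-degeneracy is necessary for recovering all polynomials: if $P$ vanishes on the sequence, then $f$ and $f+P$ produce the same data. In [13] the word refers to a distribution that is not concentrated on a finite set. For $d\ge2$ this is not enough, as the uniform distribution on a circle shows.

Let $K\subset\mathbb R$ be the field generated by the coordinates of all the $x_t$. Algebraic stationarity says exactly that there is a field endomorphism
$$\sigma:K\to K,\qquad \sigma(x_t)=x_{t+1}.$$
Up to isomorphism, $(K,\sigma)$ depends only on the relations. We will use the following fact from linear algebra several times:

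$(*)$ The real solutions of a homogeneous linear system with entries in $K$ and finitely many unknowns are spanned by its solutions in $K$.

## 3. Reconstruction Guarantee Analysis

### 3.1. Theory from Arithmetic Geometry

A *valuation* on a field is a map $v$ from its nonzero elements to an ordered abelian group such that $v(gh)=v(g)+v(h)$ and $v(g+h)\ge\min(v(g),v(h))$. We set $v(0)=\infty$ and write $\mathcal O=\{g:v(g)\ge0\}$.

We use the following standard properties of smooth morphisms. They are flat and open, and are preserved by composition and base change. On completed local rings at rational points they adjoin power series variables. A dominant morphism of finite type between integral Noetherian schemes, with function fields of characteristic zero, is smooth on a dense open set.

The one deep input is a theorem of Hrushovski [14], in the form proved by Varshavsky.

**Proposition 3.1** ([24, Theorem 0.1]). *Let $X$ and $Y$ be irreducible schemes of finite type over $\overline{\mathbb F}_q$, with $X$ defined over $\mathbb F_q$. Let $a,b:Y\to X$ be dominant morphisms. For every large $n$ there is $y\in Y(\overline{\mathbb F}_q)$ with $b(y)=\mathrm{Frob}_{q^n}(a(y))$.*

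### 3.2. Theoretical Guarantees

**Theorem 3.2.** *Let $(x_t)$ be algebraically stationary. There is an integer $w\ge1$, depending only on its relations, with the following property. For every real polynomial $P$ with at most $s$ terms and every residue class modulo $w$, the equation $P(x_t)=0$ holds either for all $t$ in the class or for at most $2s-2$ of them. If the sequence is non-degenerate and $P\ne0$, then*
$$\#\{t\ge0:P(x_t)=0\}\le w(2s-2).$$

The proof uses two lemmas. The first finds a valuation in which a power of the shift is close to the identity.

**Lemma 3.3.** *Let $K$ be a field of characteristic zero with an endomorphism $\sigma$. Suppose $K$ is generated over $\mathbb Q$ by the tuples $x_t=\sigma^t(x_0)$, $t\ge0$, where $x_0\in K^d$. Then there are a prime $\ell$, an integer $w\ge1$ and an integer-valued valuation $v$ on $K$ with $v(\ell)=1$ and*
$$v(\sigma^wg-g)\ge v(g)+2\qquad\text{for all }g\in K.\tag{3.1}$$

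*Proof.* **Step 1: $K$ is the function field of a path space.** We begin with the limit degree argument from difference algebra [10]. Put $K_n=\mathbb Q(x_0,\dots,x_n)$. The map $\sigma$ carries $K_n/K_{n-1}$ isomorphically onto $\sigma K_n/\sigma K_{n-1}$. Moreover,
$$\sigma K_{n-1}\subset K_n,\qquad K_{n+1}=K_n\cdot\sigma K_n .$$
Hence the transcendence degree of $K_n/K_{n-1}$ is non-increasing, and is constant from some index on. Choose a transcendence basis at that index. Its shifts $\beta_n$ are transcendence bases of all later extensions $K_n/K_{n-1}$. The degrees $[K_n:K_{n-1}(\beta_n)]$ are also non-increasing, so they are constant for $n\ge N$, say.

Let $E=K_{N-1}$ and $L=K_N=E\cdot\sigma E$. For $n\ge1$ we have $K_{N+n}=K_{N+n-1}\cdot\sigma^nL$. The extensions $K_{N+n}/K_{N+n-1}$ and $\sigma^nL/\sigma^nE$ share a transcendence basis and have the same degree over it. Therefore
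$$K_{N+n-1}\text{ and }\sigma^nL\text{ are linearly disjoint over }\sigma^nE.\tag{3.2}$$

Choose a finitely generated ring $A$, smooth over $\mathbb Z$, with fraction field $E$. By generic smoothness, inverting one element of the ring $A\cdot\sigma A$ gives a ring $B$, with fraction field $L$, that is smooth over both $A$ and $\sigma A$. Put $X=\operatorname{Spec}A$ and $Y=\operatorname{Spec}B$. The inclusion and $\sigma$ define smooth morphisms $a,b:Y\to X$.

Regard a point $y$ of $Y$ as an edge from $a(y)$ to $b(y)$. The paths of length $n$ form an affine scheme
$$Y_n=\operatorname{Spec}B_n=\{(y_1,\dots,y_n):b(y_i)=a(y_{i+1})\}.$$
Its two endpoint maps to $X$ are smooth. We claim that the homomorphism
$$B_n\to K,\qquad g_1\otimes\dots\otimes g_n\mapsto\prod_i\sigma^{i-1}g_i,$$
is injective, with fraction field $K_{N+n-1}$. This is clear for $n=1$. The ring $B_{n+1}=B_n\otimes_AB$ is flat over $A$, so it embeds in $B_{n+1}\otimes_AE$. By induction the latter embeds in $K_{N+n-1}\otimes_{\sigma^nE}\sigma^nL$, which embeds in $K_{N+n}$ by (3.2). This proves the claim.

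Thus $K$ is the fraction field of the union of the domains $B_n$, and $\sigma$ is induced by deleting the first edge of a path. This description is preserved when $(\sigma,Y)$ is replaced by $(\sigma^j,Y_j)$.

**Step 2: there is a closed path over a finite field.** The set $a(Y)$ is open and dense in $X$. For all but finitely many primes $\ell$, the fibre $\overline X=X\otimes\overline{\mathbb F}_\ell$ is therefore nonempty and $a(\overline Y)$ is dense in it. Fix such a prime. Since $b$ is open, preimages under $b$ of dense open sets are dense. By induction, the starting points of paths of length $n$ form a dense open subset of $\overline X$ for every $n$.

A long enough path visits some component $X'$ of $\overline X$ twice. The part between the two visits lies on a component $Y'$ of some $\overline Y_j$. These schemes are smooth, so their components are open and disjoint. Both endpoint maps thus send $Y'$ into $X'$, and they are dominant because they are open.

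Proposition 3.1 gives a path from a point $\bar x$ to $\phi(\bar x)$, where $\phi$ is a power of Frobenius. Since $X,Y,a,b$ are defined over $\mathbb Z$, the map $\phi$ sends paths to paths. The $\phi$-orbit of $\bar x$ is periodic, so concatenating this path with its successive images gives a closed path. After replacing $\sigma$ by a power, we may assume that there are a finite field $\mathbb F$ of characteristic $\ell$ and a point $\bar y\in Y(\mathbb F)$ with
$$a(\bar y)=b(\bar y)=\bar x .$$

**Step 3: local coordinates.** Let $W$ be the unramified extension of $\mathbb Z_\ell$ with residue field $\mathbb F$. The completed local ring of $X\otimes W$ at $\bar x$ is $W[[z]]$ for a tuple $z$ of variables.

Consider the cotangent space of $Y\otimes\mathbb F$ at $\bar y$. By smoothness, the differentials of $a^*z$ are linearly independent, and so are those of $b^*z$. Two subspaces of equal dimension have a common complement. Choose functions $\omega$ vanishing at $\bar y$ whose differentials form a basis of such a complement. Writing $z$ for $a^*z$, the completed local ring at $\bar y$ is $W[[z,\omega]]$, and
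$$b^*z=G(z,\omega),\qquad G(0,0)\equiv0\pmod\ell,\qquad\det\partial_zG(0,0)\not\equiv0\pmod\ell .$$

The completed local ring of $Y_n\otimes W$ at $(\bar y,\dots,\bar y)$ is then
$$R_n=W[[z,\omega_1,\dots,\omega_n]],$$
where $z$ belongs to the first vertex and $\omega_i$ to the $i$th edge. The map $B_n\to R_n$ is flat and $B_n$ is a domain, so this map is injective. Hence $K$ embeds in the fraction field of $R=\bigcup_nR_n$, and $\sigma$ is given by the $W$-linear substitution
$$z\mapsto G(z,\omega_1),\qquad\omega_i\mapsto\omega_{i+1}.$$

**Step 4: the valuation.** The ideal $I=(\omega_1,\omega_2,\dots)$ is stable under $\sigma$. On $R/I=W[[z]]$, the map $\sigma$ acts by $z\mapsto G(z,0)$. This induces an automorphism of the finite ring $W[[z]]/(\ell,z)^3$. Let $w$ be its order and put $\tau=\sigma^w$. Componentwise,
$$\tau z-z\in(\ell,z)^3+I.\tag{3.3}$$

Introduce the variables
$$\zeta_{i,j}=(\tau-1)^j\omega_i,\qquad1\le i\le w,\quad j\ge0 .$$
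They are obtained from the $\omega_i$ by a unitriangular linear change over $\mathbb Z$. Give weight $1$ to $\ell$ and to each component of $z$, and weight $3+2j$ to each component of $\zeta_{i,j}$. Let $v(g)$ be the least weight of a term of $g\in R$. The associated graded ring is a polynomial ring over $\mathbb F$, so $v$ extends to a valuation on the fraction field.

Elements of $I$ have weight at least $3$, and $\tau\zeta_{i,j}-\zeta_{i,j}=\zeta_{i,j+1}$. Together with (3.3), this gives $v(\tau g-g)\ge v(g)+2$ when $g$ is one of the variables. The inequality passes to monomials and then to power series. It is equivalent to $v(\tau g/g-1)\ge2$, so it also passes to quotients. Since $\tau$ is a power of the original $\sigma$, the proof is complete. $\square$

The second lemma counts zeros. Because (3.1) holds for every element of $K$, the bound does not depend on how complicated the $f_j$ are.

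**Lemma 3.4.** *In the setting of Lemma 3.3, let $\tau=\sigma^w$ and $f_1,\dots,f_s,c_1,\dots,c_s\in K$. The sequence*
$$\psi(t)=\sum_{j=1}^sc_j\,\tau^t(f_j),\qquad t=0,1,2,\dots,$$
*either vanishes identically or has at most $2s-2$ zeros.*

*Proof.* Put $D=\ell^{-2}(\tau-1)$. Then
$$v(Dg)\ge v(g),\qquad D(hg)=\tau(h)\,Dg+D(h)\,g ,$$
and both $D$ and $\tau$ preserve $\mathcal O$. Call an operator *integral of order $n$* if it has the form $D^n+\sum_{i<n}h_iD^i$ with all $h_i\in\mathcal O$. By the product rule, composing such an operator on the left with $D-h$, where $h\in\mathcal O$, gives an integral operator of order $n+1$.

Define $\mathcal L_0=1$ and, recursively,
$$g_j=\mathcal L_{j-1}f_j,\qquad\mathcal L_j=\Big(D-\frac{Dg_j}{g_j}\Big)\mathcal L_{j-1},$$
reading the quotient as $0$ when $g_j=0$. Each quotient lies in $\mathcal O$. So $\mathcal L_s$ is integral of order $s$ and annihilates $f_1,\dots,f_s$.

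Let $e_n=\sum_jc_jD^nf_j$. For $n\ge s$, the operator $D^{n-s}\mathcal L_s$ is integral of order $n$ and annihilates each $f_j$. Hence $e_n$ is an $\mathcal O$-linear combination of $e_0,\dots,e_{n-1}$. Expanding $\tau^t=(1+\ell^2D)^t$ gives
$$\psi(t)=\sum_{n\ge0}a_n\,t(t-1)\cdots(t-n+1),\qquad a_n=\frac{\ell^{2n}e_n}{n!}.\tag{3.4}$$

Suppose $\psi\not\equiv0$. After scaling the $c_j$, we may assume that $\min_{i<s}v(e_i)=0$, and then every $e_n$ lies in $\mathcal O$. On $\mathbb Q$ the valuation $v$ is the $\ell$-adic one, so $v(n!)\le n$. Thus $v(a_n)\ge n$ for all $n$, while $v(a_i)\le2s-2$ for some $i<s$. The largest index $N$ minimizing $v(a_n)$ therefore satisfies $N\le2s-2$.

Take the divided difference of (3.4) at any $N+1$ distinct nonnegative integers. Only finitely many terms contribute. The divided difference of $t(t-1)\cdots(t-n+1)$ is $0$ for $n<N$, is $1$ for $n=N$, and is an integer for $n>N$. The result is $a_N$ plus terms of larger valuation, so it is nonzero. Hence $\psi$ does not have $N+1$ zeros. $\square$

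*Proof of Theorem 3.2.* Take $w$ from Lemma 3.3. Fix exponents $\alpha_1,\dots,\alpha_s$ and a residue $0\le i<w$. With $f_j=x_i^{\alpha_j}\in K$ and $P=\sum_jc_jx^{\alpha_j}$, we have
$$P(x_{i+wt})=\sum_jc_j\tau^t(f_j).$$
If all $c_j\in K$, Lemma 3.4 shows that vanishing at $2s-1$ times of the class forces vanishing on the whole class. By $(*)$, the same holds for real $c_j$.

Now suppose that a nonzero $P$ vanishes on the whole class of $i$. By $(*)$ we may take its coefficients in $K$. Let $P_j\ne0$ be obtained by applying $\sigma^j$ to them. Then $P_j(x_{i+j+wt})=0$ for all $t\ge0$, so $P_0\cdots P_{w-1}$ vanishes at $x_t$ for every $t\ge i$. Multiplying by a nonzero polynomial that vanishes at $x_0,\dots,x_{i-1}$ shows that the sequence is degenerate. $\square$

**Remark 3.5.**

- The first assertion of Theorem 3.2 holds, with the same $w$, for any dictionary of rational functions over $\mathbb Q$ in finitely many consecutive snapshots, provided they are defined on the data. This includes Legendre and Chebyshev polynomials and delay coordinates.
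- The two lemmas give a Skolem–Mahler–Lech theorem for every field of characteristic zero with an endomorphism $\sigma$. The zeros of $t\mapsto\sum_jc_j\sigma^t(f_j)$ form finitely many residue classes and a finite set. To see this, apply the lemmas to the subfield generated by the shifts of the $c_j$ and $f_j$.

The next bound is weaker on long records, but it does not involve $w$. Its first part has the form of the Schwartz–Zippel bound for a grid with $m$ points.

**Theorem 3.6.** *Let $(x_t)$ be algebraically stationary and non-degenerate, and let $P\ne0$. Among any $m$ consecutive snapshots, $P$ vanishes at no more than*

- *$9p\,m^{1-1/d}$ of them, if $\deg P\le p$;*
- *$9\,m^{1-1/(s-1)}$ of them, if $P$ has at most $s\ge2$ terms.*

*Proof.* Let $S$ be a set of $h$ exponents, and consider the rows $\varphi_t=(x_t^\alpha)_{\alpha\in S}\in K^h$. Suppose some $\varphi_j$ with $j<h$ is a $K$-linear combination of its predecessors. Applying powers of $\sigma$ shows that every later row is one too. The rows then have rank less than $h$, which contradicts non-degeneracy. So the first $h$ rows are independent. Applying $\sigma^t$ to their determinant shows that any $h$ consecutive rows are independent.

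Suppose that $h'$ linearly independent multiples of $P$ are supported on $S$. They all vanish at the zeros of $P$. Hence a window of $h$ consecutive snapshots contains at most $h-h'$ zeros of $P$.

In the first case, put $\nu=d$. For $q\ge p$, let $S$ consist of all exponents of degree at most $q$. Then
$$h=\binom{q+\nu}{\nu},\qquad\frac{h'}h=\prod_{i=1}^\nu\Big(1-\frac p{q+i}\Big)\ge1-\frac{p\nu}{q+1}.$$

In the second case, put $\nu=s-1$ and set $p=1$ in the estimates below. Let $P$ be supported on $\{\alpha_1,\dots,\alpha_s\}$. Let $S$ be the set of sums of $q\ge1$ of these exponents, and write $h_q$ for its size. Then $h=h_q\le\binom{q+\nu}{\nu}$, and we may take $h'=h_{q-1}$.

To compare $h_q$ and $h_{q-1}$ we follow Macaulay [17]. Represent each element of $S$ as $\sum_i\beta_i\alpha_i$, with $\beta\in\mathbb N^s$ lexicographically least subject to $|\beta|=q$. If $\beta$ is a representative and $\beta_i>0$, then lowering $\beta_i$ by one gives a representative at level $q-1$. Summing $\beta_i$ over all such pairs $(\beta,i)$ gives $qh_q\le(q+\nu)h_{q-1}$. So again $h'/h\ge1-p\nu/(q+1)$.

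In both cases, choose the largest $q$ with $\binom{q+\nu}{\nu}\le m$. Cover the $m$ snapshots by windows of length $h$ and of total length at most $2m$. The number of zeros is at most $2mp\nu/(q+1)$, a bound that is trivially true if $q<p$. We may assume $m^{1/\nu}\ge9$. From
$$m<\binom{q+1+\nu}{\nu}\le e^\nu\Big(1+\frac{q+1}\nu\Big)^\nu$$
we get $(q+1)/\nu\ge(1/e-1/9)\,m^{1/\nu}\ge m^{1/\nu}/4$. Both claims follow. $\square$

The two zero bounds give the reconstruction guarantee.

**Theorem 3.7.** *Let $(x_t)$ be algebraically stationary and non-degenerate, and let $w$ be as in Theorem 3.2. Let $f$ have at most $s$ terms, and let at most $k$ samples be outliers. Assume either that*
$$m\ge2k+4ws,\tag{3.5}$$
*or that the times are consecutive and $m-2k>9m^{1-1/(2s-1)}$.*

*(a) If $\eta=0$, then $f$ is the unique solution of (2.1), with no restriction on the degree.*

*(b) Let $\deg f\le p$. Suppose $g$ has at most $s$ terms and degree at most $p$, and $|g(u_i)-y_i|\le\eta$ for all but $k$ indices. Then the coefficient vectors satisfy $\|g-f\|_1\le C\eta$, where $C$ depends only on $p$ and $x_{t_1},\dots,x_{t_m}$.*

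*Proof.* By Theorem 3.2 or Theorem 3.6, no nonzero polynomial with at most $2s$ terms vanishes at $m-2k$ of the sampled snapshots.

For (a), $f$ misfits at most $k$ samples. If $g$ does too, then $g-f$ vanishes at $m-2k$ clean inputs, so $g=f$.

For (b), we have $|g-f|\le2\eta$ at $m-2k$ clean inputs. Every submatrix of $(x_{t_i}^\alpha)_{i\le m,\,|\alpha|\le p}$ with $m-2k$ rows and at most $2s$ columns is injective. There are finitely many such submatrices, so their left inverses have a common bound. $\square$

**Remark 3.8.**

- For any inputs, recovering every $s$-term polynomial requires $m\ge2k+2s$. Indeed, some nonzero combination of $2s$ monomials vanishes at $\min(m,2s-1)$ inputs. Write it as $f-g$ with at most $s$ terms in each. If at most $2k$ samples remain, label half of them by $f$ and half by $g$. Thus (3.5) has the optimal coefficient of $k$ and the optimal order in $s$.
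- For consecutive samples and $0<\delta\le1$, an outlier fraction $(1-\delta)/2$ is corrected once $m>(9/\delta)^{2s-1}$. This number is independent of the system, the dimension and the degree.
- To identify a polynomial map $x_{t+1}=F(x_t)$, apply the theorem to each coordinate of $F$. One corrupted snapshot spoils at most two input–output pairs.

## 4. Recovery Results for Various Types of Data

Throughout this section, $M$ is a connected real-analytic manifold of any dimension and $\pi:M\to\mathbb R^d$ is analytic. We observe $x_t=\pi(\xi_t)$, where $\xi_t\in M$ is the state. The observation map $\pi$ is regarded as part of the system.

### 4.1. Analytic Maps, Flows and Markov Chains

Let $F:M\times\mathbb R^b\to M$ be analytic, with surjective differential at some point, and let
$$\xi_{t+1}=F(\xi_t,\omega_t).$$
Assume that $\xi_0,\omega_0,\omega_1,\dots$ are independent and have absolutely continuous laws. The case $b=0$ is a deterministic map started at almost any point. It includes the time-$h$ map of any forward complete analytic flow, for every $h>0$. The case $b>0$ includes chains in which noise enters only some coordinates.

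**Theorem 4.1.** *Almost surely $(x_t)$ is algebraically stationary, and its relations depend only on $(F,\pi)$. If one choice of $\xi_0,\omega_0,\omega_1,\dots$ gives a non-degenerate sequence, then almost every choice does. In that case Theorem 3.7 holds with probability one, with $w=w(F,\pi)$.*

*Proof.* Let $R$ have rational coefficients. Then $R(x_0,\dots,x_n)=g(\xi_0,\omega_0,\dots,\omega_{n-1})$, where $g$ is analytic on a connected manifold. So either $g\equiv0$, or $g\ne0$ almost surely. The same dichotomy holds for
$$R(x_1,\dots,x_{n+1})=g(F(\xi_0,\omega_0),\omega_1,\dots,\omega_n).$$
The image of $F$ has interior, so this function vanishes identically exactly when $g$ does. There are countably many $R$, which proves the first assertion.

Suppose one sequence is non-degenerate. For each $p$, some maximal minor of $(x_t^\alpha)_{t\ge0,\,|\alpha|\le p}$ is nonzero on that sequence. This minor is then a nonzero analytic function, so it is nonzero almost surely. $\square$

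### 4.2. Stationary Data on an Attractor

In [13, 23] the data are distributed according to a stationary law, which may be singular. An invariant measure is *totally ergodic* if it is ergodic for every power of the map. Every mixing measure has this property, however slowly it mixes.

**Theorem 4.2.** *Let $F:M\to M$ be analytic, and let $\mu$ be a compactly supported, totally ergodic invariant probability measure. For $\mu$-almost every $\xi_0$, the sequence $x_t=\pi(F^t\xi_0)$ is algebraically stationary. If $\pi(\operatorname{supp}\mu)$ lies on no algebraic hypersurface, then Theorem 3.7 holds $\mu$-almost surely, with $w=w(F,\pi,\mu)$.*

*Proof.* Let $S=\operatorname{supp}\mu$, so that $F(S)\subset S$. Consider the sets $S\cap\{g=0\}$, with $g$ analytic on $M$. Taking sums of squares shows that this family is closed under finite intersections. By Frisch's theorem [12], the ring of functions analytic near a compact cube is Noetherian. Covering $S$ by finitely many coordinate cubes, we see that every descending chain in the family stabilizes.

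Suppose $\mu(g=0)>0$. Choose a member $Z\subset\{g=0\}$ of the family that is minimal among those of positive measure. By Poincaré recurrence, $\mu(Z\cap F^{-n}Z)>0$ for some $n\ge1$. Minimality gives $Z\subset F^{-n}Z$, and ergodicity of $F^n$ gives $\mu(Z)=1$.

Thus $\mu(g=0)\in\{0,1\}$ for every analytic $g$, and this value is unchanged when $g$ is replaced by $g\circ F$. Apply this to the countably many functions $R(\pi,\pi\circ F,\dots,\pi\circ F^n)$. It follows that almost all trajectories are algebraically stationary and have the same relations. Almost every orbit is dense in $S$, which gives non-degeneracy under the stated hypothesis. $\square$

### 4.3. Systems with an Equilibrium

A fixed point can replace the closed path of Lemma 3.3. Under a condition on its eigenvalues, this gives the best possible constant.

**Theorem 4.3.** *Let $F:M\to M$ be analytic and have a fixed point with eigenvalues $\lambda_1,\dots,\lambda_n$. Assume either that all $\lambda_i$ are positive reals, or that $\lambda_i=e^{\mu_i}$ with all $\mu_i$ algebraic. Then, along almost every trajectory, every polynomial with at most $s$ terms vanishes either at all snapshots or at no more than $s-1$ of them. If some trajectory is non-degenerate, (3.5) may be replaced by $m\ge2k+2s$.*

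*Proof.* By the proof of Theorem 4.1, $K$ is almost surely isomorphic to the field generated by the coordinates of the maps $\pi\circ F^t$, with $\sigma g=g\circ F$. Taylor expansion at the fixed point embeds this field in the fraction field of $\mathbb C[[z_1,\dots,z_n]]$.

Choose the coordinates so that the linear part of $\sigma z_i$ is $\lambda_iz_i$ plus a combination of the $z_j$ with $j>i$. Order monomials by degree and then lexicographically, with $z_1$ first. Let $v(g)\in\mathbb Z^n$ be the exponent of the first term of $g$. This defines a valuation with residue field $\mathbb C$. The map $\sigma$ multiplies the first term of $g$ by $\lambda^{v(g)}$. It therefore preserves $\mathcal O$ and acts trivially on the residue field, and $\sigma g/g$ has residue $\lambda^{v(g)}$.

By $(*)$ it suffices to consider $\psi(t)=\sum_{j\le s}c_j\sigma^t(f_j)$ with $c_j,f_j\in K$. As in Lemma 3.4, build a monic operator of order $s$ that annihilates the $f_j$. This time use the factors $\sigma-\sigma g_j/g_j$, or $\sigma-1$ when $g_j=0$. The operator has the form $\sum_ih_i\sigma^i$ with $h_i\in\mathcal O$. Its reduction is $\prod_j(T-\gamma_j)$, where each $\gamma_j$ lies in the group generated by the $\lambda_i$. We have
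$$\sum_{i=0}^s\sigma^t(h_i)\,\psi(t+i)=0\qquad(t\ge0).$$

If $\psi\not\equiv0$, divide it by a value of least valuation among $\psi(0),\dots,\psi(s-1)$. All values then lie in $\mathcal O$. Their residues form a nonzero linear recurrence sequence with characteristic polynomial $\prod_j(T-\gamma_j)$. This sequence is a nontrivial combination of $s$ functions of the form $t^l\gamma^t$. If $\psi$ had $s$ zeros, the determinant of these functions at those times would vanish.

For positive $\gamma_j$ this is impossible by Rolle's theorem. In the second case, let $\beta_1,\dots,\beta_e$ be a basis of the group $\sum_i\mathbb Z\mu_i$. By the Lindemann–Weierstrass theorem, the numbers $\exp\beta_j$ are algebraically independent. The field they generate thus embeds in $\mathbb R$ with each of them sent to a positive number. The determinant lies in that field, so the second case reduces to the first.

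The last assertion follows from the proof of Theorem 3.7. $\square$

Consider a forward complete polynomial differential equation on $\mathbb R^d$ with algebraic coefficients and an equilibrium. It then has an equilibrium with algebraic coordinates, so Theorem 4.3 applies to its time-$h$ map for every algebraic $h>0$. Examples are the Lorenz 63 and Lorenz 96 models with their usual rational parameters. Even without non-degeneracy, $2k+2s$ samples with $\eta=0$ determine the values of $f$ on the entire sampled trajectory.

If the eigenvalues are real and nonzero, the theorem applies to $F^2$. The classical Hénon map has such a fixed point. It is also non-degenerate, because its iterates have no invariant algebraic curves [5]. For this map, $m\ge2k+4s$ therefore suffices almost surely.

### 4.4. Linear Recurrences

Recurrences with quadratically many zeros are classical; see [4]. They show that $w$ cannot be an absolute constant.

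**Proposition 4.4.** *For each $d\ge3$ there is a linear map of $\mathbb R^d$ for which almost every trajectory is bounded and non-degenerate, and yet some nonzero linear form vanishes on it $(d-1)(d-2)/2$ times.*

*Proof.* Let $F=A/2$, where $A$ is the companion matrix of $T^d-T-1$. The roots $\lambda_i$ are algebraic units of modulus less than $2$, and the Galois group is the full symmetric group [26].

Consider the lattice of $n\in\mathbb Z^d$ with $\prod_i(\lambda_i/2)^{n_i}=1$. Since $2$ is not a unit, it lies in $\{\sum_in_i=0\}$. It is also invariant under permutations. If it were nonzero, it would have finite index in $\{\sum_in_i=0\}$, and all $|\lambda_i|$ would equal $1$. But there is a real root greater than $1$. So distinct monomials in the eigencoordinates evolve with distinct ratios. Every trajectory with nonzero eigencoordinates is therefore non-degenerate.

For such a trajectory, $x_0,\dots,x_{d-1}$ is a basis. Define $a_t$ by $\sum_ta_tT^t=(1-T^{d-1}-T^d)^{-1}$, so that $a_{t+d}=a_{t+1}+a_t$. The linear form with $P(x_t)=2^{-t}a_t$ for $t<d$ satisfies this identity for all $t$. Finally, $a_t=0$ exactly when $t$ is not a nonnegative integer combination of $d-1$ and $d$. There are $(d-1)(d-2)/2$ such $t$. $\square$

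## 5. Algorithm and Computational Guarantees

Problem (2.1) is combinatorial. When $\deg f\le p$ and sparsity is not exploited, the search can be avoided. The algorithm below is the interpolation decoder of Ar, Lipton, Rubinfeld and Sudan [2, 22]. What is new is the guarantee that it succeeds on a single trajectory. Assume $p\ge1$ and put $r=\binom{p+d}d$.

### 5.1. Algorithm

1. Let $q$ be the least integer for which more than $m$ monomials $x^\alpha y^j$ satisfy $|\alpha|+pj\le q$. Using $m+1$ of them, find $Q\ne0$ with $Q(u_i,y_i)=0$ for all $i$.
2. Consider each $i\le m$ and $1\le j\le q/p$ for which $\partial_y^{j-1}Q=0$ and $\partial_y^jQ\ne0$ at $(u_i,y_i)$. Compute the Taylor polynomial $g$ of degree $p$ of the implicit function defined by $\partial_y^{j-1}Q(x,y)=0$ at that point.
3. Return the list of those $g$ for which $Q(x,g(x))\equiv0$.

### 5.2. Guarantees

**Theorem 5.1.** *The algorithm uses a number of exact arithmetic operations and zero tests that is polynomial in $m$ and $r$. It returns at most $(d+1)(m/p^d)^{1/(d+1)}$ polynomials. Let $(x_t)$ be algebraically stationary and non-degenerate, let $\deg f\le p$, and let $\eta=0$.*

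*(a) For arbitrary sampling times, the list contains $f$ if $m-k\ge2\cdot9^d\,w\,(pm)^{d/(d+1)}$.*

*(b) Suppose the times are consecutive, $0<\delta\le1$, and*
$$m>\big(9(d+1)/\delta\big)^{d(d+1)}\,p^d .$$
*If $m-k\ge\delta m$, the list contains $f$. If $m-2k\ge\delta m$, then $f$ is the unique member of the list that fits the most samples.*

*Proof.* The number of monomials with $|\alpha|+pj\le q-1$ is at most $m$. It is also at least $q^{d+1}/(p\,(d+1)!)$, the volume of the simplex $\{|\alpha|+pj<q\}$. Hence
$$q\le(d+1)(pm)^{1/(d+1)}.\tag{5.1}$$
Each listed $g$ gives a factor $y-g$ of $Q$, so the list has at most $q/p$ members. We also have $\binom{q+d}d\le(d+1)\binom{q-1+d}d\le(d+1)m$. Step 1 is linear algebra, Step 2 computes with power series truncated to $r$ coefficients, and Step 3 computes with polynomials of degree at most $q$. This proves the operation count.

We claim that under either hypothesis no nonzero polynomial of degree at most $q$ vanishes at all clean inputs. In case (a), Theorem 3.2 and (5.1) show that its number of zeros is less than
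$$2w\binom{q+d}d\le2w\,e^d(1+q/d)^d\le2\cdot9^d\,w\,(pm)^{d/(d+1)}.$$
In case (b), Theorem 3.6 and (5.1) bound that number by
$$9q\,m^{1-1/d}\le9(d+1)\,(p^d/m)^{1/(d(d+1))}\,m<\delta m .$$

The polynomial $Q(x,f(x))$ has degree at most $q$ and vanishes at all clean inputs, so it is zero. Since $Q\ne0$, there is a least $j\ge1$ with $\partial_y^jQ(x,f(x))\not\equiv0$. This polynomial also has degree at most $q$, so it is nonzero at some clean input $u_i$. For this pair $(i,j)$, the implicit function in Step 2 is $f$. Hence $f$ is listed.

Finally, let $m-2k\ge\delta m$. By Theorem 3.6, any other polynomial of degree at most $p$ fits at most
$$k+9p\,m^{1-1/d}<k+\delta m\le m-k$$
samples, whereas $f$ fits at least $m-k$. $\square$

In (a), the required fraction of clean samples tends to zero as $m$ grows. In (b), the sample size is $O_{d,\delta}(r)$ for every system, and at least $r$ samples are always necessary.

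## 6. Conclusion

For almost every trajectory of the analytic systems in Section 4, the only obstruction to exact recovery is confinement to an algebraic hypersurface. Without it, $2k+O(s)$ samples determine an $s$-term polynomial in the presence of $k$ arbitrary outliers. The dependence between samples costs a constant factor in the sparsity term and nothing in the outlier term.

These results concern different estimators from the $\ell_1$ program of [13], and they do not cover every process treated there. A mixing process need not be algebraically stationary, as a Markov chain that sometimes repeats its state shows. Our constant $w$ is not explicit in general, and we do not estimate the stability constant in Theorem 3.7(b). The decoder of Section 5 needs exact clean samples and at least $r$ of them. It remains open which systems allow efficient, well-conditioned recovery from $2k+O(s)$ samples. It is also open whether the system-independent sample size in Remark 3.8 can be made polynomial in $s$.

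## References

1. E. Amerik, Existence of non-preperiodic algebraic points for a rational self-map of infinite order, *Math. Res. Lett.* 18 (2011).
2. S. Ar, R. Lipton, R. Rubinfeld, M. Sudan, Reconstructing algebraic functions from mixed data, *SIAM J. Comput.* 28 (1998).
3. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, E. Kelman, Outlier robust multivariate polynomial regression, arXiv:2403.09465.
4. E. Bavencoffe, J.-P. Bézivin, Une famille remarquable de suites récurrentes linéaires, *Monatsh. Math.* 120 (1995).
5. E. Bedford, J. Smillie, Polynomial diffeomorphisms of $\mathbb C^2$: currents, equilibrium measure and hyperbolicity, *Invent. Math.* 103 (1991).
6. J. Bell, A generalised Skolem–Mahler–Lech theorem for affine varieties, *J. London Math. Soc.* 73 (2006).
7. J. Bell, D. Ghioca, T. Tucker, The dynamical Mordell–Lang problem for étale maps, *Amer. J. Math.* 132 (2010).
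8. N. Boullé, D. Halikias, S. Otto, A. Townsend, A zero-one law for one-shot system identification, arXiv:2607.15832.
9. S. Brunton, J. Proctor, J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, *PNAS* 113 (2016).
10. R. Cohn, *Difference Algebra*, Interscience, 1965.
11. B. Dwork, P. Robba, Effective $p$-adic bounds for solutions of homogeneous linear differential equations, *Trans. Amer. Math. Soc.* 259 (1980).
12. J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, *Invent. Math.* 4 (1967).
13. L. S. T. Ho, H. Schaeffer, G. Tran, R. Ward, Recovery guarantees for polynomial approximation from dependent data with outliers, arXiv:1811.10115.
14. E. Hrushovski, The elementary theory of the Frobenius automorphisms, arXiv:math/0406514.
15. E. Kaltofen, C. Pernet, Sparse polynomial interpolation codes and their decoding beyond half the minimum distance, *ISSAC* 2014.
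16. D. Kane, S. Karmalkar, E. Price, Robust polynomial regression up to the information theoretic limit, *FOCS* 2017.
17. F. S. Macaulay, Some properties of enumeration in the theory of modular systems, *Proc. London Math. Soc.* 26 (1927).
18. B. Poonen, $p$-adic interpolation of iterates, *Bull. London Math. Soc.* 46 (2014).
19. A. van der Poorten, Zeros of $p$-adic exponential polynomials, *Indag. Math.* 38 (1976).
20. H. Schaeffer, G. Tran, R. Ward, Extracting sparse high-dimensional dynamics from limited data, *SIAM J. Appl. Math.* 78 (2018).
21. Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb, When is a system discoverable from data? Discovery requires chaos, arXiv:2511.08860.
22. M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, *J. Complexity* 13 (1997).
23. G. Tran, R. Ward, Exact recovery of chaotic systems from highly corrupted data, *Multiscale Model. Simul.* 15 (2017).
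24. Y. Varshavsky, Intersection of a correspondence with a graph of Frobenius, *J. Algebraic Geom.* 27 (2018).
25. J. Xie, The existence of Zariski dense orbits for endomorphisms of projective surfaces, arXiv:1905.07021.
26. H. Osada, The Galois groups of the polynomials $X^n+aX^l+b$, *J. Number Theory* 25 (1987).
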